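\documentclass[journal,draftcls,onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\Large\bfseries A Short Proof of the Existence of
$J_{\alpha}(X + \sqrt[\alpha]{\eta}N)$ under a Logarithmic Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Fahs and Abou-Faycal~\cite{FA}, adapting an argument of Barron~\cite{barron},
showed that $J_{\alpha}(X + \sqrt[\alpha]{\eta}N)$ exists for all $\eta>0$ when
$N \sim \mathcal{S}(\alpha;1)$ is symmetric stable, $0<\alpha<2$, and $X$ is an
independent Random Variable (RV) in the class
\begin{equation*}
\mathcal{L} = \left\{ \text{RVs } U : \E\left[\ln(1+|U|)\right] < \infty \right\}.
\end{equation*}
Their proof rests on the tail asymptotics of the stable density and of its
derivative. This report gives a short proof that needs neither. The density of
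$X + \sqrt[\alpha]{\eta}N$ becomes non-decreasing in $\eta$ when multiplied by
one power of $\eta$, and non-increasing when multiplied by another. These two
facts supply the bound needed to differentiate the entropy under the integral sign.
\end{abstract}

\section{Main Result}

We write $N \sim \mathcal{S}(\alpha;1)$ when $N$ has characteristic function
$e^{-|\omega|^{\alpha}}$. The quantity $J_{\alpha}(Y)$ is the right derivative at
$\epsilon=0$ of the differential entropy $h(Y+\sqrt[\alpha]{\epsilon}N')$, where
$N'\sim \mathcal{S}(\alpha;1)$ is independent of $Y$~\cite[Def.~2]{FA2}.
Dispersions of independent stable variables add, so the existence of
$J_{\alpha}(X + \sqrt[\alpha]{\eta}N)$ follows from the next statement, which
contains the theorem of~\cite{FA}.

\begin{theorem}
\label{thm}
Let $0<\alpha<2$, let $N \sim \mathcal{S}(\alpha;1)$, and let $X$ be independent
of $N$. Assume that $X\in\mathcal{L}$ or, more generally, that $h(X+N)$ is finite.
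Then $h(X + \sqrt[\alpha]{\eta}N)$ is finite and continuously differentiable on
$\eta>0$, and
\begin{equation}
\label{formula}
\frac{d}{d\eta}\,h(X + \sqrt[\alpha]{\eta}N)
= -\int \frac{\partial q_{\eta}}{\partial \eta}(y)\,\ln q_{\eta}(y)\,dy,
\end{equation}
where $q_{\eta}$ is the density of $X + \sqrt[\alpha]{\eta}N$.
\end{theorem}

Put $\beta=\alpha/2\in(0,1)$. Besides the standard theorems of integration, we use
two textbook facts:
\begin{itemize}
\item There is an RV $S>0$ with $\E[e^{-\lambda S}]=e^{-\lambda^{\beta}}$ for all
$\lambda\geq 0$~\cite[Sec.~XIII.6]{feller}.
\item Two positive measures on $[0,\infty)$ coincide if their Laplace transforms
are finite and equal for all $\lambda>0$~\cite[Sec.~XIII.1]{feller}.
\end{itemize}
Take $Z$ standard Gaussian, with $X$, $S$ and $Z$ independent. The characteristic
function of $\sqrt{2S}Z$ is $\E[e^{-\omega^2S}]=e^{-|\omega|^{\alpha}}$, so we may
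assume that $N=\sqrt{2S}Z$; this is Bochner's subordination. It is convenient to
use the parameter $t=\eta^{2/\alpha}$. Conditioning on $(X,S)$ shows that
$X+\sqrt[\alpha]{\eta}N=X+\sqrt{t}N$ has the density
\begin{equation}
\label{mix}
q_{\eta}(y)=f_t(y) := \E\left[\varphi_{tS}(y-X)\right],
\qquad \text{where} \quad
\varphi_s(x)=\frac{1}{\sqrt{4\pi s}}\,e^{-x^2/(4s)}.
\end{equation}
In particular $0<f_t(y)\leq M/\sqrt{t}$ where, by Tonelli's theorem,
\begin{equation}
\label{M}
M := \E\left[\frac{1}{\sqrt{4\pi S}}\right]
= \E\left[\frac{1}{2\pi}\int e^{-\omega^2 S}\,d\omega\right]
= \frac{1}{2\pi}\int e^{-|\omega|^{\alpha}}\,d\omega<\infty.
\end{equation}
Fix an integer $n>1/(1-\beta)$. We need two lemmas.

\begin{lemma}
\label{lemS}
The RV $S$ has a density of the form $s^{-n}g(s)$, $s>0$, with $g$ non-decreasing.
\end{lemma}

\begin{lemma}
\label{lemf}
For every $X$ independent of $N$ and every $y$, the function $t\mapsto f_t(y)$ is
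continuously differentiable on $t>0$, and
\begin{equation*}
\left|\frac{\partial}{\partial t}\ln f_t(y)\right|\leq \frac{n}{t}.
\end{equation*}
\end{lemma}

Both statements have precedents. Lemma~\ref{lemS} is a consequence of Kanter's
factorization~\cite[Cor.~4.1]{kanter}, and Simon~\cite{simon} characterized the
exponents for which it holds. We obtain it directly from the computation usually
made to show that $e^{-\lambda^\beta}$ is completely monotone. Up to the value of
the constant, Lemma~\ref{lemf} is known in the theory of the fractional heat
equation. There it comes from two-sided tail estimates for the stable density $p_N$
combined with derivative estimates (see~\cite[Sec.~2]{vazquez}
and~\cite[Sec.~3]{WZ}), or from subordination combined with the doubling estimate
$p_N(x/2)\leq C\,p_N(x)$~\cite{GQSV}. The final differentiation under the integral
sign follows the plan of~\cite{barron,FA}.

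The simplification here is twofold. First, Lemma~\ref{lemf} follows from
Lemma~\ref{lemS} by a change of scale, so none of these estimates is needed.
Second, Lemma~\ref{lemf} bounds the derivative of the density by the density
itself. This removes the lower bound on $q_{\eta}$ used in~\cite{FA}, along with
the separate treatment of compact sets and tails.

\begin{IEEEproof}[Proof of Lemma~\ref{lemS}]
For $r\geq 0$ and $\lambda>0$,
\begin{equation*}
-\frac{d}{d\lambda}\left(\lambda^{-r}e^{-\lambda^{\beta}}\right)
=\left(r\,\lambda^{-(r+1)}+\beta\,\lambda^{-(r+1-\beta)}\right)e^{-\lambda^{\beta}}.
\end{equation*}
Thus $-d/d\lambda$ keeps the coefficients non-negative and raises each power of
$1/\lambda$ by at least $1-\beta$. Applying it $n$ times to
$\E[e^{-\lambda S}]=e^{-\lambda^{\beta}}$ gives a finite sum
\begin{equation}
\label{lap}
\E\left[S^n e^{-\lambda S}\right]=\sum_j a_j\,\lambda^{-r_j}e^{-\lambda^{\beta}},
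\qquad a_j\geq 0,\quad r_j\geq n(1-\beta)>1.
\end{equation}
With $x_+=\max(x,0)$, define
\begin{equation*}
g(s)=\sum_j \frac{a_j}{\Gamma(r_j)}\,\E\left[(s-S)_+^{\,r_j-1}\right].
\end{equation*}
This function is finite and non-decreasing because $r_j>1$. Since
$\int_0^{\infty}e^{-\lambda s}(s-S)_+^{\,r-1}\,ds=\Gamma(r)\lambda^{-r}e^{-\lambda S}$
for $r>1$, the Laplace transform of $g$ is the right-hand side of~(\ref{lap}). By
uniqueness, $s^n\,dF_S(s)=g(s)\,ds$, where $F_S$ is the distribution function of
$S$. As $S>0$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lemf}]
Let $A=(y-X)^2/(4S)$. We write~(\ref{mix}) in two ways:
\begin{align}
t^{1/2}f_t(y)&=\E\left[\frac{e^{-A/t}}{\sqrt{4\pi S}}\right], \label{up}\\
t^{1-n}f_t(y)&=\int_0^{\infty}\E\left[\varphi_s(y-X)\right]s^{-n}\,g(s/t)\,ds.
\label{down}
\end{align}
Equation~(\ref{up}) is the definition of $\varphi_{tS}$ written out.
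Equation~(\ref{down}) holds because $tS$ is independent of $X$ and, by
Lemma~\ref{lemS}, has density $t^{n-1}s^{-n}g(s/t)$.

We have $0\leq \frac{\partial}{\partial t}e^{-A/t}=\frac1t\cdot\frac{A}{t}e^{-A/t}\leq \frac1t$.
By~(\ref{M}) and dominated convergence, (\ref{up}) is therefore continuously
differentiable and non-decreasing in $t$. On the other hand, (\ref{down}) is
non-increasing in $t$ because $g$ is non-decreasing. Taking logarithmic derivatives
of the two left-hand sides yields
\begin{equation*}
-\frac{1}{2t}\leq\frac{\partial}{\partial t}\ln f_t(y)\leq\frac{n-1}{t},
\end{equation*}
which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Suppose first that $h(X+N)$ is finite, that is, $f_1\ln f_1$ is integrable. Fix
$b>1$. For $1/b<t<b$, integrating Lemma~\ref{lemf} gives
$|\ln f_t-\ln f_1|\leq n\ln b$, and in particular $f_t\leq b^nf_1$. Using
Lemma~\ref{lemf} once more, we get at every $y$
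\begin{equation}
\label{dom}
\left|\frac{\partial}{\partial t}\left(f_t\ln f_t\right)\right|
\leq \frac{n}{t}\,f_t\left(1+|\ln f_t|\right)
\leq n\,b^{n+1}f_1\left(1+n\ln b+|\ln f_1|\right).
\end{equation}
The last expression is integrable in $y$ and does not involve $t$. By the mean
value theorem and dominated convergence, $h(X+\sqrt{t}N)=-\int f_t\ln f_t\,dy$ is
finite and continuously differentiable on $(1/b,b)$, with derivative
$-\int \frac{\partial f_t}{\partial t}\,(1+\ln f_t)\,dy$. The bound in~(\ref{dom})
also dominates $|\partial f_t/\partial t|$, so that
$\int\frac{\partial f_t}{\partial t}\,dy=\frac{d}{dt}\int f_t\,dy=0$. Since $b$ is
arbitrary, substituting $t=\eta^{2/\alpha}$ gives the conclusions of the theorem,
including~(\ref{formula}).

It remains to check that $f_1\ln f_1$ is integrable when $X\in\mathcal{L}$.
Markov's inequality gives $\Pr(S>s)\leq 2\,\E[1-e^{-S/s}]\leq 2s^{-\beta}$, whence
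$S\in\mathcal{L}$. As $1+|X+N|\leq(1+|X|)(1+S)(1+|Z|)$, it follows that
$X+N\in\mathcal{L}$. Now apply $\ln u\leq u$ to $u=f_1(y)\leq M$ and to
$u=(1+|y|)^{-2}/f_1(y)$:
\begin{equation*}
-Mf_1(y)\;\leq\;-f_1(y)\ln f_1(y)\;\leq\;\frac{1}{(1+|y|)^{2}}+2f_1(y)\ln(1+|y|).
\end{equation*}
Both bounds are integrable, which completes the proof.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{FA}
J.~Fahs and I.~Abou-Faycal, ``Sufficient conditions for existence of
$J_{\alpha}(X+\sqrt[\alpha]{\eta}N)$,'' arXiv preprint, Apr. 2016.

\bibitem{barron}
A.~R. Barron, ``Monotonic central limit theorem for densities,'' Dept. of
Statistics, Stanford University, Tech. Rep.~50, 1984.

\bibitem{FA2}
J.~Fahs and I.~Abou-Faycal, ``Information measures, inequalities and performance
bounds for parameter estimation in impulsive noise environments,''
arXiv:1609.00832, 2016.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
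vol.~II, 2nd~ed. New York: Wiley, 1971.

\bibitem{kanter}
M.~Kanter, ``Stable densities under change of scale and total variation
inequalities,'' \emph{Ann. Probab.}, vol.~3, pp.~697--707, 1975.

\bibitem{simon}
T.~Simon, ``On the unimodality of power transformations of positive stable
densities,'' arXiv:1002.3813, 2010.

\bibitem{vazquez}
J.~L. V\'azquez, ``Asymptotic behaviour for the fractional heat equation in the
Euclidean space,'' arXiv:1708.00821, 2017.

\bibitem{WZ}
F.~Weber and R.~Zacher, ``Li-Yau inequalities for general non-local diffusion
equations via reduction to the heat kernel,'' arXiv:2012.12974, 2020.

\bibitem{GQSV}
I.~Gonz\'alvez, F.~Quir\'os, F.~Soria, and Z.~Vondra\v{c}ek, ``On the nonlocal heat
equation for certain L\'evy operators and the uniqueness of positive solutions,''
arXiv:2504.04246, 2025.

\end{thebibliography}

\end{document}
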